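# RAPID Converges with Walsh–Hadamard Mixing and Global Row Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPID (Lutz et al., 2026) preconditions a $d\times d$ symmetric positive definite (SPD) matrix by alternating random mixing with sparse row-minimum corrections. Its existing guarantee needs dense Haar rotations and row minima restricted to small blocks. We remove both assumptions. With one randomized Walsh–Hadamard transform per iteration, global row minima and an adaptive step size, RAPID reduces the condition number of any SPD matrix from $\kappa$ to $1+\varepsilon$ in $d\,\mathrm{polylog}(d)\log(2\kappa/\varepsilon)$ expected iterations.

For Haar mixing with blocks, we improve the bound $O(\varepsilon^{-1}d\log d\,\log\kappa)$ to $O(d\log(d\kappa/\varepsilon)/\log d)$. A lower bound covering all selection and step-size rules shows that this rate is optimal when $\kappa\ge2$ and $d\le\kappa/\varepsilon\le d^d$.

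## 1 Introduction

Lutz, Haris, Gangrade and Saligrama (2026) extracted the RAPID preconditioner from a transformer trained on linear systems. Each iteration changes coordinates with a randomized Walsh–Hadamard transform, finds the smallest off-diagonal entry of every row, and applies a sparse congruence. Their theorem concerns an idealization, with Haar rotations and minima taken within blocks. They leave open a guarantee without these two changes.

> *Does RAPID converge with the mixer and selector used in practice, and how many iterations must it take?*

**The obstacles.** The Haar proof computes the expected effect of a correction by rotational invariance, which a Hadamard mixer lacks. The effect on one eigenvalue can be of order $d^{-1/2}$ per unit step, up to logarithms. An approximate calculation must reach this precision for a discontinuous selection rule. In addition, without blocks many rows can select the same column, which inflates the second-order error.

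**Results and guarantees.** The table compares expected iteration counts for reaching condition number $1+\varepsilon$.

| Result | Mixing | Selection | Iterations |
|---|---|---|---|
| Lutz et al., Theorem 4 | Haar | blocks | $O(\varepsilon^{-1}d\log d\,\log\kappa)$ |
| Theorem 5 | Walsh–Hadamard | global | $d\,\mathrm{polylog}(d)\log(2\kappa/\varepsilon)$ |
| Theorem 6 | Haar | blocks | $O(d\log(d\kappa/\varepsilon)/\log d)$ |
| Theorem 7 | independent of the input | any | $\Omega(\min\{d\log(\kappa/\varepsilon)/\log d,\ d^2\})$ |

A Haar iteration costs order $d^3$ with classical multiplication, and a Hadamard iteration costs $O(d^2\log d)$. Theorem 5 therefore lowers the proved setup cost of RAPID from near-quartic to near-cubic.

Our step size differs from the empirical rule of Lutz et al., which we do not analyze. The results hold for large $d$, and the logarithmic exponent in Theorem 5 is large and not optimized.

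**Contributions.**

- We prove convergence for Walsh–Hadamard mixing of every depth $k\ge1$ with global row minima.
- We reduce the dependence on the target accuracy from $1/\varepsilon$ to $\log(1/\varepsilon)$.
- We determine the optimal rate of the idealized model, up to a constant, in the range stated above.

## 2 Related Work

**RAPID.** We keep the outline of the proof of Lutz et al. (2026): a Taylor estimate for traces of matrix powers, a drift bound, and a stopping argument. Theorem 6 also uses their Haar drift identity. The estimates under Hadamard mixing are new.

**Iterative orthogonalization.** Steinerberger (2024) and Detherage and Shah (2024, 2025) improve conditioning by orthogonalizing uniformly random pairs of vectors. The last of these papers confirms the rate conjectured by Steinerberger. Their pairs are chosen independently of the matrix, whereas RAPID chooses greedily. One of our potentials is the trace-to-determinant ratio of Kaporin (1994). Detherage and Shah (2024) use a closely related determinant potential.

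**Structured transforms.** Randomized Hadamard transforms flatten vectors (Ailon and Chazelle, 2009). Products of two or three imitate random rotations for low-dimensional marginals and dimension reduction (Zilca and Mendelson, 2026; Ben-Basat et al., 2026; Sun and Xu, 2026). We need a different statistic, the location of the minimum among $d-1$ quadratic forms.

**Gaussian approximation of maxima.** We use discrete integration by parts, as in Stein's method for Rademacher functionals (Nourdin et al., 2010), together with softmax smoothing and Slepian interpolation (Chernozhukov et al., 2013). Bounding derivatives by the probability of a thin boundary layer underlies the root-$n$ bounds of Chernozhukov et al. (2023, 2026). The latter paper also uses a trapezoidal remainder. Those theorems concern sums of independent vectors, so we prove the estimates we need directly.

**Lower bounds.** Counting arguments for products of sparse matrices are classical; see Kumar and Volk (2019). We use the sign-pattern method of Warren (1968) to handle real step sizes.

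## 3 RAPID with an Adaptive Step Size

Let $d$ be a sufficiently large power of two. Any system can be padded to such a size with a multiple of the identity, without changing its condition number. Write $\ell=\log d$, $\delta=d^{-1/2}$ and $A^\circ=A-(\operatorname{tr}A/d)I$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

A *stage* is conjugation by $HS$, where $H$ is the normalized Walsh–Hadamard matrix and $S=\operatorname{diag}(s)$ has fresh independent uniform signs.

**Algorithm 1.** Given $A_0\succ0$, a depth $k\ge1$ and a scale $0<\eta\le\ell^{-2}$, set $P_0=I$ and repeat:

1. Choose $L_t\in[\|A_t\|,2\|A_t\|]$ and set
$$\alpha_t=\eta\,\frac{\|A_t^\circ\|_F}{d\,L_t}.\tag{1}$$
2. Draw $Q_t=HS_{t,k}\cdots HS_{t,1}$ and form $\widetilde A_t=Q_tA_tQ_t^\top$.
3. Let $\tau_i\in\arg\min_{j\ne i}(\widetilde A_t)_{ij}$, with any tie-breaking, and $(R_t)_{ij}=\mathbf 1\{j=\tau_i\}$.
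4. With $C_t=I+\alpha_tR_t$, set $A_{t+1}=C_t\widetilde A_tC_t^\top$ and $P_{t+1}=C_tQ_tP_t$.

Only the step size differs from the algorithm of Lutz et al. The power method supplies $L_t$: for a standard Gaussian vector $g$ and $n=O(\log(d/\zeta))$, the value $\sqrt2\,\|A_t^ng\|^{1/n}$ is valid with probability $1-\zeta$.

**Why this step size?** Let $m_t=\|R_t\|^2\le d$ be the maximum column load, and put $\xi_t=\alpha_t\|R_t\|$. Since $\|A^\circ\|_F\le\sqrt d\,\|A\|$ and $\|R_t\|_F=\sqrt d$,
$$\alpha_t\le\eta\delta,\qquad \xi_t\le\eta,\qquad \|A_{t+1}-\widetilde A_t\|_F\le3\alpha_t\sqrt d\,\|A_t\|\le3\eta\delta\|A_t^\circ\|_F.\tag{2}$$
So every iterate is SPD, and a nonscalar matrix stays nonscalar. The last bound shows that a correction is too small to undo earlier mixing. This is why $k=1$ suffices.

## 4 Analyzing the Preconditioner

Fix $0<\varepsilon\le1$, assume $A_0$ is nonscalar, and let $T_\varepsilon=\inf\{t:\kappa(A_t)\le1+\varepsilon\}$.

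We write $f\lesssim g$ or $f=\widetilde O(g)$ for $|f|\le\ell^{O(1)}g$. The letter $K$ denotes a sufficiently large fixed power of $\ell$, independent of $\eta$, and $c>0$ denotes an absolute constant. A quantity is *negligible* if it is at most $d^{O(1)}e^{-\ell^3}$. We write $Z\prec g$ or $Z=O_\prec(g)$ if $Z\lesssim g$ outside an event of negligible probability.

### 4.1 Conditioning guarantee for fast mixing and global selection

Fix an iteration and drop its index. Let $A^-$ be the matrix entering its last stage, and write $\widetilde M=HSMSH$ for the action of that stage. Let $N=dA^-/\operatorname{tr}A^-$, with sorted eigenvalues $x_a$ and largest eigenvalue $x_+$. Define
$$\sigma^2=\frac1d\sum_a(x_a-1)^2,\qquad W=\frac{I-N}{\sigma\sqrt d},\qquad \mu=\frac{\alpha}{\sigma\sqrt d}\in\Big[\frac{\eta}{2dx_+},\frac{\eta}{dx_+}\Big].$$
Then $\|W\|_F=1$, $\operatorname{tr}W=0$, and $W$ has eigenvalues $\theta_a=(1-x_a)/(\sigma\sqrt d)$. The index $\tau_i$ *maximizes* $\widetilde W_{ij}$ over $j\ne i$.

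**Potential functions and first-order analysis.** With $q=\lceil20\ell\rceil$, set
$$\Psi=-\frac1d\log\det N,\qquad \Phi_\pm=\frac1q\log\big(4^q+\operatorname{tr}N^{\pm q}\big),\qquad B_\pm=\frac{N^{\pm q}}{4^q+\operatorname{tr}N^{\pm q}},$$
and $w_\pm=\operatorname{tr}B_\pm\le1$. The potential $\Psi$ measures the bulk of the spectrum, and $\Phi_\pm$ measure its edges. We write $\Delta$ for the change in one iteration.

**Lemma 1 (Taylor estimate).** *Every iteration satisfies*
$$\Delta\Psi\le\mu\sigma^2\big(3\eta-2\operatorname{tr}(R\widetilde W)\big),$$
$$\Delta\Phi_\pm\le\pm2\alpha\operatorname{tr}(R\widetilde B_\pm)\pm2w_\pm\mu\sigma^2\operatorname{tr}(R\widetilde W)+O(q\xi^2w_\pm).$$

**Mixing across iterations.** Index coordinates by $\mathbb F_2^{\log_2d}$ and let $D_j=\operatorname{diag}((-1)^{j\cdot x})_x$. Consider a pair of symmetric matrices with Frobenius norms and absolute traces at most one. Call it *spread* if, for all $M,M'$ in the pair (possibly equal), all $x,l$ and all $j\ne0$:

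- **(S1)** $\|Me_x\|\lesssim\delta$ and $\|\operatorname{diag}M\|_F\lesssim\delta$;
- **(S2)** $\|MD_jM'\|_F\lesssim\delta$ and $\operatorname{tr}(MD_jM'D_l)\lesssim\delta$;
- **(S3)** $\operatorname{tr}(D_jM)\lesssim\delta$.

The logarithmic factors here are those produced by the next lemma. For $t\ge3$, let $\widehat A$ be the matrix obtained from $A_{t-3}$ by the same stages that lead to $A^-$, omitting the three corrections. Transport a sorted orthonormal eigenbasis of $A_{t-3}$ through these stages to get an eigenbasis $(v_a)$ of $\widehat A$.

**Lemma 2 (Mixing).** *Condition on the history up to $A_{t-3}$. Outside an event of negligible probability, every pair $(W,v_av_a^\top)$ is spread and $\|Wv_a-\theta_av_a\|\le\delta$.*

**Row-min drift and column load.** In the next two lemmas, $v$ is a unit vector, $(W,vv^\top)$ is a fixed spread pair, and the last stage is random.

**Lemma 3 (Drift).** *We have $1/K\le\mathbb E\operatorname{tr}(R\widetilde W)\le K$. If $\|Wv-\theta v\|\le\delta$ and $u=HSv$, then*
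$$\operatorname{sgn}(\theta)\,\mathbb E[u^\top Ru]\ \ge\ \frac{|\theta|}{K}-K\big(\delta+d^{-1/24}\|W\|\big).$$

**Lemma 4 (Load).** *With probability at least $1-d^{-10}$, the load satisfies $m\le Kd\|W\|^2$.*

**Main result.** The error $K\delta$ in Lemma 3 can outweigh the drift at the edges of the spectrum. This happens only when $\sigma\ge\ell^{-O(1)}$, and then $\Psi$ decreases quickly enough to pay for it.

**Theorem 5.** *There are absolute constants $c_0,c_1,d_0$ with the following property. Let $d\ge d_0$ be a power of two and $\eta=(\log d)^{-c_0}$. For every $k\ge1$, $A_0\succ0$ and $0<\varepsilon\le1$, Algorithm 1 satisfies*
$$\mathbb E\,T_\varepsilon\le d\,(\log d)^{c_1}\log\frac{2\kappa(A_0)}{\varepsilon}.$$

Appendix A proves the lemmas and the theorem.

### 4.2 The optimal rate in the idealized model

**Faster convergence under Haar mixing.** A minimum over a block of size $b$ increases the drift by a factor of order $\sqrt{\log b}$. The analysis of Lutz et al. pays a factor $b$ for this in the second-order term. We show that this loss can be avoided for polynomially large blocks.

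**Theorem 6.** *Let $b$ be the largest power of two not exceeding $d^{1/100}$. Run RAPID with Haar mixing, row minima within fixed blocks of size $b$, and $\alpha=c_2\sqrt{\ell/d}\,\min\{\sigma,1\}$, where $c_2>0$ is a small absolute constant. For $d\ge d_0$,*
$$\mathbb E\,T_\varepsilon=O\Big(\frac{d}{\log d}\log\frac{d\,\kappa(A_0)}{\varepsilon}\Big).$$

**A matching lower bound.** The selections in one iteration carry only $O(d\log d)$ bits.

**Theorem 7.** *Let $d\ge d_0$, $\kappa\ge2$, and let $\kappa/\varepsilon$ exceed an absolute constant. Fix any distribution of orthogonal mixers $(Q_t)$ that does not depend on the input. Allow any real $\alpha_t$ and any zero–one matrices $R_t$ with one nonzero per row, chosen with knowledge of the input and all mixers. Then some $A_0$ with $\kappa(A_0)\le\kappa$ requires*
$$T_\varepsilon\ge c\min\Big\{\frac{d\log(\kappa/\varepsilon)}{\log d},\ d^2\Big\}$$
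*with probability at least $1/2$.*

Whenever Theorem 7 applies and $\kappa/\varepsilon\le d^d$, Theorem 5 is thus optimal up to a power of $\log d$. If also $\kappa/\varepsilon\ge d$, Theorem 6 is optimal up to a constant. The proofs are in Appendices B and C.

## 5 Conclusion

RAPID needs neither Haar rotations nor blocks to converge in nearly linearly many iterations. Two questions remain open. One is whether Hadamard mixing attains the rate of Theorem 6. The other is convergence under the empirical step size $\alpha_t\propto(m_td\log d)^{-1/2}$. That step is correlated with the selection through $m_t$, whereas (1) is fixed before mixing.

## References

- N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
- R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy and S. Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014, 2026.
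- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
- V. Chernozhukov, D. Chetverikov and Y. Koike. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.*, 2023.
- V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
- I. Detherage and R. Shah. A Kaczmarz-inspired method for orthogonalization. arXiv:2411.16101, 2024.
- I. Detherage and R. Shah. Matrix factorizations with uniformly random pivoting. arXiv:2505.02023, 2025.
- I. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. *Numer. Linear Algebra Appl.*, 1994.
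- M. Kumar and B. L. Volk. Lower bounds for matrix factorization. arXiv:1904.01182, 2019.
- P. Lutz, T. Haris, A. Gangrade and V. Saligrama. A transformer-derived iterative preconditioner. arXiv:2611.22941, 2026.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- I. Nourdin, G. Peccati and G. Reinert. Stein's method and stochastic analysis of Rademacher functionals. *Electron. J. Probab.*, 2010.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- S. Steinerberger. Kaczmarz Kac walk. arXiv:2411.06614, 2024.
- M. Sun and Z. Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762, 2026.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- T. Zilca and G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.

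## A Proof of the Walsh–Hadamard Global-Row-Min Guarantee

### A.1 Taylor estimate

*Proof of Lemma 1.* Put $y=\operatorname{tr}(R\widetilde N)/d$. Then $|\alpha y|\le\xi$, and $\operatorname{tr}R=0$ gives $\alpha y=-\mu\sigma^2\operatorname{tr}(R\widetilde W)$. The update multiplies the trace by
$$z=1+2\alpha y+\frac{\alpha^2}{d}\sum_i\widetilde N_{\tau_i\tau_i}.$$
The last term lies between $0$ and $\min\{\xi^2,\alpha^2x_+\}$. Since $\operatorname{tr}R=0$ and $0\le\operatorname{tr}R^n\le d$, the logarithmic series gives $\log\det C\ge-d\alpha^2$. Hence
$$\Delta\Psi=\log z-\tfrac2d\log\det C\le2\alpha y+3\alpha^2x_+.$$
The first claim follows from $\alpha^2x_+\le\eta\mu\sigma^2$.

The next normalized matrix is $N'=(I+G)\widetilde N(I+G)^\top$, where
$$G=z^{-1/2}C-I=\alpha R-\alpha yI+O(\xi^2)$$
in operator norm. Expand $(N')^q$. There are $\binom{2q}{r}$ terms with $r$ factors $G$ or $G^\top$. By Hölder's inequality for Schatten norms, each has nuclear norm at most $\|G\|^r\operatorname{tr}N^q$. The inverse is treated in the same way, using $(I+G)^{-1}=I-G+O(\xi^2)$. As $q\xi\le1$,
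$$\operatorname{tr}(N')^{\pm q}=\operatorname{tr}N^{\pm q}\pm2q\operatorname{tr}(G\widetilde N^{\pm q})+O(q^2\xi^2)\operatorname{tr}N^{\pm q}.$$
Now apply $\log(1+t)\le t$. ∎

### A.2 Mixing survives the corrections

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that, for any fixed matrix $P$ and $t\ge1$,
$$\Pr\big(|s^\top Ps-\operatorname{tr}P|>t\|P\|_F\big)\le2e^{-ct}.$$
Thus $s^\top Ps=\operatorname{tr}P+O_\prec(\|P\|_F)$, and in particular $\langle v,s\rangle\prec\|v\|$.

*Proof of Lemma 2.* The matrix $\Pi_j=HD_jH$ is the permutation $x\mapsto x+j$. For fixed symmetric $M$,
$$d\widetilde M_{ij}=s^\top D_iMD_js=\operatorname{tr}(D_{i+j}M)+O_\prec(\|M\|_F),\tag{3}$$
$$\operatorname{tr}(D_j\widetilde M)=\sum_xs_xs_{x+j}M_{x,x+j}\prec\Big(\sum_xM_{x,x+j}^2\Big)^{1/2}\qquad(j\ne0).\tag{4}$$

*Without corrections.* Start with $\|M\|_F,|\operatorname{tr}M|\le1$. After one or more stages, (4) makes every $\operatorname{tr}(D_jM)\prec1$. After two or more, (3) makes every entry $\prec1/d$, which gives (S1).

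Apply one further stage to matrices $M,M'$ with entries $\widetilde O(1/d)$. Then (4) gives (S3). For $j\neq 0$, the matrix $P=MS\Pi_jSM'$ has entries
$$P_{xz}=\sum_ys_ys_{y+j}M_{xy}M'_{y+j,z}\prec d^{-3/2}.$$
Therefore
$$\|\widetilde MD_j\widetilde M'\|_F=\|P\|_F\prec\delta,\qquad \operatorname{tr}(\widetilde MD_j\widetilde M'D_l)=\operatorname{tr}(PS\Pi_lS)\prec\delta,$$
the trace being a signed sum of $d$ entries of $P$. This is (S2).

Put $\rho=\|\widehat A^\circ\|_F$ and $\widehat W=-\widehat A^\circ/\rho$. At least three stages lead to $\widehat A$, so all pairs $(\widehat W,v_av_a^\top)$ are spread outside an event of negligible probability.

*With corrections.* Write $A^-=\widehat A+E_1+E_2+E_3$, where the $E_r$ are the three increments $A_{t'+1}-\widetilde A_{t'}$, in order, transported through the later stages. By (2), $\|E_r\|_F=O(\eta\delta\rho)$, so $\|W-\widehat W\|_F=O(\eta\delta)$. This perturbation preserves (S1) and (S2). With Weyl's inequality it also gives $\|Wv_a-\theta_av_a\|\le\delta$.

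For (S3), we need $\operatorname{tr}(D_jE_r)\prec\delta\rho$. If the increment passed through a later stage, apply (4) at the last such stage, conditionally on the past. The only other case is $E_3$ when $k=1$. There $\widetilde A_{t-1}=\widehat A+E_1+E_2$, and the off-diagonal entries of $\widehat A$ are $\prec\rho/d$. By Cauchy–Schwarz, $\sum_i|(\widetilde A_{t-1})_{i\tau_i}|\prec\rho$. Using (1) and (2),
$$\sum_i|(E_3)_{ii}|\le2\alpha_{t-1}\sum_i|(\widetilde A_{t-1})_{i\tau_i}|+\alpha_{t-1}^2d\,\|A_{t-1}\|\prec\delta\rho.\qquad∎$$

### A.3 Integration by parts

Fix a spread pair and a set $\mathcal I$ of rows. For $M$ in the pair, put $X^M_{il}=d\widetilde M_{il}$. By (3), $X^M_{il}\prec1$. Let $U$ collect these variables over $i\in\mathcal I$, all $l$ and both $M$, treating them as distinct coordinates.

Let $\dot M$ be $M$ with its diagonal set to zero, and define the vector $c^M_{ij}=D_j\dot MD_is$. Then
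$$X^M_{ij}=\operatorname{tr}(D_{i+j}M)+\sum_xs_xc^M_{ij}(x).\tag{5}$$
The entry $c^M_{ij}(x)$ does not depend on $s_x$. The variable $X^M_{ij}$ is affine in $s_x$, with slope $c^M_{ij}(x)+c^M_{ji}(x)$. By (S1), there is $\varrho\lesssim\delta$ such that all $|c^M_{ij}(x)|\le\varrho/4$ outside an event of negligible probability.

For a family $\varphi=(\varphi_j)$, let $|D^r\varphi|$ be the sum of the absolute values of all $r$th partial derivatives of all components. Let $[\varphi]_r$ be its supremum on the $\ell_\infty$ ball of radius $\varrho$ around $U$.

**Lemma 8.** *Let $\varphi_j$, $j\notin\mathcal I$, be smooth, with derivatives of orders $0$ to $3$ bounded by $d^{O(1)}$ on $\{\|U\|_\infty\le2d\}$. For $i\in\mathcal I$ and $r\in\{2,3\}$, up to a negligible term,*
$$\mathbb E\sum_{j\notin\mathcal I}X^M_{ij}\varphi_j=\mathbb E\sum_{M',\,i'\in\mathcal I}\langle MD_is,M'D_{i'}s\rangle\sum_{j\notin\mathcal I}\frac{\partial\varphi_j}{\partial X^{M'}_{i'j}}+\widetilde O\Big(\mathbb E\big[\delta[\varphi]_0+\delta[\varphi]_1+\delta^{r-1}[\varphi]_r\big]\Big).$$

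*Proof.* By (S3), the trace in (5) contributes $\widetilde O(\delta\,\mathbb E[\varphi]_0)$.

Fix $x$ and the other signs. Write $U=U^0+s_xU^1$ and $F(t)=\sum_jc^M_{ij}(x)\varphi_j(U^0+tU^1)$. Averaging over $s_x$,
$$\mathbb E[s_xF(s_x)]-\mathbb EF'(s_x)=-\frac12\int_{-1}^1tF''(t)\,dt=-\frac14\int_{-1}^1(1-t^2)F'''(t)\,dt.$$
Outside the exceptional event, $|F^{(r)}|\le\varrho^{r+1}[\varphi]_r$ on $[-1,1]$. Summing over $x$ gives the last error term.

In the sum over $x$ of the terms $F'(s_x)$, the coefficient of $\partial\varphi_j/\partial X^{M'}_{i'l}$ is
$$\langle c^M_{ij},\,c^{M'}_{i'l}+c^{M'}_{li'}\rangle=s^\top D_i\dot MD_{j+l}\dot M'D_{i'}s+s^\top D_i\dot MD_{j+i'}\dot M'D_ls.$$
By (S1), restoring the diagonals changes the matrix of each form by a matrix with trace and Frobenius norm $\widetilde O(\delta)$. Since $j\ne i'$, (S2) and Hanson–Wright make the second form $O_\prec(\delta)$. The same holds for the first form unless $l=j$. In that case it equals $\langle MD_is,M'D_{i'}s\rangle+O_\prec(\delta)$. These errors contribute $\widetilde O(\delta\,\mathbb E[\varphi]_1)$.

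All integrands are polynomially bounded, so the exceptional events contribute negligibly. ∎

### A.4 Softmax estimates

For $\beta\ge1$ and a vector $z$ with between $3$ and $d$ coordinates, define
$$f_\beta=\frac1\beta\log\sum_je^{\beta z_j},\qquad p=p_\beta=\nabla f_\beta,\qquad h=\sum_j\partial_jp_j=\beta\sum_{j\ne l}p_jp_l.$$
A superscript $(j)$ means that coordinate $j$ is omitted. Put $g=h+\sum_jp_jh^{(j)}$. Thus $h$ detects near ties for first place, and $g$ also detects near ties for second place. Moving $z$ by at most $1/\beta$ in $\ell_\infty$ changes each softmax weight, and hence $h$ and $g$, by a bounded factor.

**Lemma 9.** *Let $\tau$ index a largest coordinate of $z$.*

1. *We have $1-p_\tau\le h/\beta\le1$, and $|D^rp|=O(\beta^{r-1}h)$ for $1\le r\le3$.*
2. *The functions $\omega_l=2p_l+\sum_{j\ne l}p_jp^{(j)}_l$ satisfy $\sum_l\omega_l=3$, $\sum_l\partial_l\omega_l\ge g$, and $|D^r\omega|=O(\beta^{r-1}g)$ for $1\le r\le3$.*
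3. *The functions $\psi_j=(f_{2\beta}-f^{(j)}_{2\beta})-(f_\beta-f^{(j)}_\beta)$ satisfy $\partial_j\psi_j=(p_{2\beta}-p_\beta)_j$, and $|D^r\psi|\lesssim\beta^{r-2}g$ for $0\le r\le2$.*

*Proof.* (1) We have $h/\beta=1-\|p\|^2$ and $\|p\|^2\le p_\tau$. Also $\partial_lp_j=-\beta p_jp_l$ for $l\ne j$, and $\partial_jp_j=\beta\sum_{l\ne j}p_jp_l$. Induction gives $|D^rp_j|=O(\beta^rp_j)$, so $|D^{r-1}(p_jp_l)|=O(\beta^{r-1}p_jp_l)$. Sum over $j\ne l$.

(2) The divergence equals
$$2h+\sum_jp_jh^{(j)}-\beta\sum_{j\ne l}p_jp_lp_l^{(j)}\ \ge\ g.$$
In the Leibniz expansion of $D^r\omega$, part (1) bounds the terms that differentiate $p$ by $O(\beta^{r-1}h)$. It bounds the other terms by $O(\beta^{r-1}\sum_jp_jh^{(j)})$.

(3) The identity holds because $f^{(j)}$ does not depend on $z_j$. For the bound, note that $1-p_\tau$ is nonincreasing in $\beta$.

If $j\ne\tau$, then $p_j\le1/2$. The function $f_\beta-f_\beta^{(j)}=-\beta^{-1}\log(1-p_j)$ therefore has $r$th derivative of size $O(\beta^{r-1}p_j)$. Summing over $j\ne\tau$ at both temperatures gives $O(\beta^{r-2}h)$.

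For $j=\tau$, consider $f_\beta-z_\tau$. Its value is $\beta^{-1}\log(1/p_\tau)\le2\ell(1-p_\tau)/\beta$. Its first and second derivatives have sizes $2(1-p_\tau)$ and $2h\le4\beta(1-p_\tau)$. Hence $|D^r(f_{2\beta}-f_\beta)|\lesssim\beta^{r-2}h$. The same argument with coordinate $\tau$ omitted gives $\beta^{r-2}h^{(\tau)}$. Finally, $h^{(\tau)}\le p_\tau h^{(\tau)}+\beta(1-p_\tau)\le g$. ∎

### A.5 Global row-min drift

*Proof of Lemma 3.* Put $B=vv^\top$. Then
$$\operatorname{tr}(R\widetilde W)=\frac1d\sum_iX^W_{i\tau_i},\qquad u^\top Ru=\frac1d\sum_iX^B_{i\tau_i}.$$
Replacing $s$ by $D_is$ translates the indices, so it suffices to treat row $0$ with an arbitrary maximizer $\tau$. Write
$$X_j=X^W_{0j},\qquad Y_j=X^B_{0j},\qquad V=\|Ws\|^2.$$
All these variables are $\prec1$. Moreover $Y_0=\langle v,s\rangle^2\ge0$ and $\langle Bs,Ws\rangle=\theta Y_0+O_\prec(\delta)$. Softmax quantities, and inner products with them, use the coordinates $j\ne0$. By Lemma 9(1),
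$$|Y_\tau-\langle Y,p_\beta\rangle|\le2\|Y\|_\infty\,h/\beta.\tag{6}$$

**Step 1: size of the maximum.** We have $X_j=\sum_x(-1)^{j\cdot x}s_x(Ws)_x$. Summing over all $j$, including $0$,
$$\frac1d\sum_jX_j^2=V,\qquad \frac1d\sum_jX_j=s_0(Ws)_0\prec\delta.$$
The second relation gives $X_\tau\ge-O_\prec(\delta)$ and $\frac1d\sum_j|X_j|\le2X_\tau+O_\prec(\delta)$. Since $V\le\|X\|_\infty\cdot\frac1d\sum_j|X_j|$, we obtain
$$X_\tau\ge V/K-O_\prec(\delta).\tag{7}$$
As $\mathbb EV=1$ and $X_\tau\prec1$, the first claim follows after enlarging $K$.

**Step 2: drift at $\beta_0=d^{1/4}$.** Apply Lemma 8 with $\mathcal I=\{0\}$ and $r=3$ to $(M,\varphi)=(B,p)$, $(W,p)$ and $(W,Y_0p)$. Since $\delta^2\beta_0^2=\delta$, Lemma 9(1) gives
$$\mathbb E\langle Y,p\rangle=\theta\,\mathbb E[Y_0h]+\widetilde O\big(\delta(1+\mathbb Eh)\big).\tag{8}$$
Using also $h\le\beta_0$,
$$\mathbb E\langle X,p\rangle=\mathbb E[Vh]+\widetilde O(d^{-1/4}),\qquad \mathbb E[Y_0\langle X,p\rangle]=\mathbb E[Y_0Vh]+\widetilde O(d^{-1/4}).\tag{9}$$
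The entropy of $p$ is at most $\ell$, so $\langle X,p\rangle\ge X_\tau-\ell/\beta_0$. A fourth-moment calculation and (S1) give
$$\mathbb E[Y_0V]=1+2\|Wv\|^2-2\sum_xv_x^2\|We_x\|^2\ge\tfrac12.$$
By (7) and (9), $\mathbb E[Y_0Vh]\ge\ell^{-O(1)}$. Since $V\prec1$,
$$\mathbb E[Y_0h]\ge\ell^{-O(1)}.\tag{10}$$
It remains to control the error in (8) and to replace $\langle Y,p\rangle$ by $Y_\tau$.

**Step 3: the case $\|W\|\ge d^{-1/48}$.** Let $v_*$ be a unit eigenvector whose eigenvalue has modulus $\|W\|$. Then $V\ge\|W\|^2\langle v_*,s\rangle^2$, and (S1) gives $\|v_*\|_\infty\lesssim\delta/\|W\|$. By the Berry–Esseen theorem, $\langle v_*,s\rangle$ is within $O(\|v_*\|_\infty)$ of a standard Gaussian in Kolmogorov distance. Hence
$$\Pr(V\le d^{-1/6})\lesssim d^{-1/12}/\|W\|\le d^{-1/16}.$$
By (9), $\mathbb E[Vh]\lesssim1$, so
$$\mathbb Eh/\beta_0\le\Pr(V\le d^{-1/6})+d^{1/6}\,\mathbb E[Vh]/\beta_0\lesssim d^{-1/16}.$$
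The expected errors in (6) and (8) are thus $\lesssim d^{-1/16}\le d^{-1/24}\|W\|$. With (10), this proves the lemma in this case.

**Step 4: the case $\|W\|<d^{-1/48}$.** Now $V=1+O_\prec(\|W^2\|_F)=1+O_\prec(\|W\|)$. So $V\ge1/2$ outside an event of negligible probability.

We first bound the frequency of near ties. For $1\le\beta\le1/\varrho$, Lemma 8 with $M=W$, $\varphi=\omega$ and $r=3$ yields
$$\tfrac12\mathbb Eg\le\widetilde O(1)+\widetilde O(\delta+\delta^2\beta^2)\,\mathbb Eg.$$
Choose $\beta_1=\sqrt d/\ell^{O(1)}\le1/\varrho$ so that the last coefficient is at most $1/4$ for $\beta\le\beta_1$. Then
$$\mathbb Eh\le\mathbb Eg\lesssim1\qquad(1\le\beta\le\beta_1).\tag{11}$$
In particular, the error in (8) is $\widetilde O(\delta)$.

Next we lower the temperature. Fix a smooth function $\chi$, bounded together with its first three derivatives, with $\chi(t)=1/t$ for $t\ge1/2$. Regard $V=\frac1d\sum_jX_j^2$ as a function of $U$, and take
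$$\varphi_j=\chi(V)\,Y_j\,\psi_j(X).$$
For $\beta\le\beta_1$, Lemma 9(3) gives $[\varphi]_r\prec\beta^{r-2}g$ for $r\le2$. Apply Lemma 8 with $M=W$ and $r=2$.

By (11), the left side is $\widetilde O(\beta^{-2})$ and the error term is $\widetilde O(\delta)$. In the main term, derivatives that fall on $Y_j$ or $\chi(V)$ contribute $\widetilde O(\beta^{-2})$. Derivatives that fall on $\psi_j$ contribute $\mathbb E[V\chi(V)\langle Y,p_{2\beta}-p_\beta\rangle]$. Therefore
$$\mathbb E\langle Y,p_{2\beta}-p_\beta\rangle\lesssim\beta^{-2}+\delta\le2\delta\qquad(\beta_0\le\beta\le\beta_1).$$
Sum over the $O(\ell)$ doublings that lead from $\beta_0$ into $(\beta_1/2,\beta_1]$. At the final temperature, (6) and (11) give another error of $\widetilde O(\delta)$. Thus $\mathbb EY_\tau=\mathbb E\langle Y,p_{\beta_0}\rangle+\widetilde O(\delta)$, and (8) and (10) finish the proof. ∎

### A.6 Controlling the load without blocks

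*Proof of Lemma 4.* Let $K_1$ be a fixed power of $\ell$, specified below. If $\|W\|\ge1/K_1$, then $m\le d\le K_1^2d\|W\|^2$. Otherwise we show that $m<r:=\lceil\ell\rceil$ with the required probability. This suffices because $d\|W\|^2\ge1$.

Fix a set $\mathcal I$ of $r$ rows. For an array $z=(z_{ij})_{i\in\mathcal I,\,j\notin\mathcal I}$, define
$$F(z)=\sum_{j\notin\mathcal I}\ \prod_{i\in\mathcal I}p_j(z_{i\cdot})^{1/\ell},$$
using softmax with $\beta=\ell^2$. Let $X=(X^W_{ij})$ be the corresponding array. If all rows of $\mathcal I$ select one column, that column lies outside $\mathcal I$ and has weight at least $1/d$ in each row. Then $F(X)\ge e^{-r}$.

For $1\le a\le3$, the logarithm of each product has $a$th derivative of size $O(r\beta^a/\ell)$. Thus $|D^aF|\lesssim F\le d$, and $F$ changes by a bounded factor on balls of radius $\varrho$. By (S2), Hanson–Wright and $\delta\le\|W\|$,
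$$\langle WD_is,WD_{i'}s\rangle=\mathbf 1\{i=i'\}+O_\prec(\|W\|).$$
Let $Z$ be an independent standard Gaussian array and $\phi(t)=\mathbb EF(\sqrt t\,X+\sqrt{1-t}\,Z)$. Gaussian integration by parts gives
$$\phi'(t)=\frac1{2\sqrt t}\sum_{i,j}\mathbb E\Big[X_{ij}\frac{\partial F}{\partial z_{ij}}\Big]-\frac12\sum_{i,j}\mathbb E\frac{\partial^2F}{\partial z_{ij}^2}.$$
Apply Lemma 8 with its second-order remainder to each row, conditionally on $Z$. The leading terms cancel. For a fixed power $K_1$ of $\ell$, we are left with
$$|\phi'(t)|\le t^{-1/2}\big(K_1\|W\|\,\phi(t)+\text{negligible}\big).$$
Since $K_1\|W\|<1$, Grönwall's inequality gives $\phi(1)\le e^2\phi(0)+\text{negligible}$.

To bound $\phi(0)$, consider one Gaussian row of length $n=d-r$, and let $M=\max_{l\ne1}Z_l$. Then $p_1^{1/\ell}\le e^{-\ell(M-Z_1)_+}$. Let $\gamma$ be the Gaussian density and $\overline\Gamma$ its upper tail, so that $\gamma(M)\le(1+|M|)\overline\Gamma(M)$. For $|M|\le\ell/2$,
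$$\mathbb E\big[p_1^{1/\ell}\mid M\big]\le\overline\Gamma(M)+\frac{\gamma(M)}{\ell-M}\le3\overline\Gamma(M).$$
Also $\mathbb E\overline\Gamma(M)=1/n$ and $\Pr(|M|>\ell/2)\le1/n$. Hence $\phi(0)\le n(4/n)^r$.

The rows of $\mathcal I$ therefore select a common column with probability at most $d\,(O(1)/d)^r$. A union bound over the $\binom dr\le(ed/r)^r$ sets gives
$$\Pr(m\ge r)\le d\,(O(1)/r)^r\le d^{-10}.\qquad∎$$

### A.7 Hitting-time bound

*Proof of Theorem 5.* The definitions give
$$\alpha|\theta_a|=\mu|x_a-1|,\qquad\alpha\delta=\mu\sigma,\qquad\alpha\|W\|\le\mu x_+.$$
The conclusion of Lemma 4 therefore implies
$$\xi^2\le Kd\mu^2x_+^2\le K\eta\mu x_+\le K\eta^2/d.\tag{12}$$

**Good iterations.** Let $\mathcal F_t$ be the history before the last stage of iteration $t$. Call $t\ge6$ *good* if the conclusion of Lemma 2 holds at $t$ and (12) held at the three preceding iterations. This event belongs to $\mathcal F_t$. By Lemmas 2 and 4, it has probability at least $1-d^{-9}$ given the history up to $A_{t-6}$.

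At a good iteration, $N=(I+G)\widehat N(I+G)^\top$ with $\|G\|\lesssim\delta$, where $\widehat N$ is the normalization of $\widehat A$. The sorted eigenvalues of $N$ and $\widehat N$ have ratios $1+\widetilde O(\delta)$. The expansion in A.1 gives $\|N^{\pm q}-\widehat N^{\pm q}\|_*\lesssim\delta\operatorname{tr}N^{\pm q}$. Consequently,
$$\Big\|B_\pm-\sum_ab_a^\pm v_av_a^\top\Big\|_*\lesssim\delta w_\pm,\qquad b_a^\pm=\frac{x_a^{\pm q}}{4^q+\operatorname{tr}N^{\pm q}}.\tag{13}$$

**Drift at a good iteration.** In this part, expectations are conditional on $\mathcal F_t$. Put $\Phi=\Phi_++\Phi_-$, $w=w_++w_-$ and
$$\mathcal M=\sum_{x_a\ge2}b_a^+(x_a-1)+\sum_{x_a\le1/2}b_a^-(1-x_a).$$
Every weight omitted from $\mathcal M$ is at most $2^{-q}\le d^{-13}$. We claim that
$$wx_+\le16\mathcal M+d^{-10}.\tag{14}$$
If $x_+\le8$, this follows from $w\le2\mathcal M+2d^{-12}$. If $x_+>8$, the eigenvalues $x_a\ge x_+/2$ carry total weight $\sum b_a^+\ge1-(d+1)2^{-q}\ge1/2$. Then $\mathcal M\ge x_+/8$, and $w\le2$ gives (14).

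By (3), $\mathbb E|\operatorname{tr}(R\widetilde M)|\lesssim\|M\|_*$ for every fixed symmetric $M$. So the replacement (13) in Lemma 1 costs $\widetilde O(\mu\sigma w)$. Apply Lemma 3 to the terms in $\mathcal M$, and $|u^\top Ru|\le\sqrt d$ to the omitted terms. Bound $\mathbb E\xi^2$ by Lemma 4 and (12). After enlarging $K$,
$$\mathbb E\Delta\Phi\le\mu\Big[-\frac{\mathcal M}{K}+Kw\sigma+K\sigma^2+K(\eta+d^{-1/24})wx_+\Big]+d^{-8}.$$
Now fix $K$, and choose $c_0$ and $d_0$ so that $\eta+d^{-1/24}\le1/(64K^2)$. Using (14) and $Kw\sigma\le wx_+/(64K)+32K^3\sigma^2$,
$$\mathbb E\Delta\Phi\le\mu\Big[-\frac{wx_+}{32K}+33K^3\sigma^2\Big]+d^{-7}.$$
Lemmas 1 and 3 also give $\mathbb E\Delta\Psi\le-\mu\sigma^2/K$. Define the nonnegative potential
$$\mathcal V=\Phi+33K^4\,\Psi+\log(1+\Psi/\varepsilon_*),\qquad\varepsilon_*=\frac{\varepsilon^2}{9d}.$$
By concavity of the logarithm and $\mu x_+\ge\eta/(2d)$,
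$$\mathbb E\Delta\mathcal V\le-\frac{\eta w}{64Kd}-\frac{\mu\sigma^2}{K(\varepsilon_*+\Psi)}+d^{-7}.\tag{15}$$
We will use $\Psi=\frac1d\sum_a(x_a-1-\log x_a)$ and
$$\frac{(x-1)^2}{2\max\{x,1\}}\le x-1-\log x\le\frac{(x-1)^2}{2\min\{x,1\}}.\tag{16}$$

Suppose $t<T_\varepsilon$. Then some $|x_a-1|\ge\varepsilon/3$, so $\sigma^2\ge\varepsilon_*$. If some $x_a\notin[1/8,8]$, then $w\ge1/2$. Otherwise $\mu\ge\eta/(16d)$, and (16) gives $\varepsilon_*+\Psi\le5\sigma^2$. In both cases (15) yields
$$\mathbb E\Delta\mathcal V\le-\lambda,\qquad\lambda=\frac{\eta}{200Kd}.$$

**Other iterations.** Always $|\operatorname{tr}(R\widetilde W)|\le\sqrt d$. Lemma 1, (16) and $\sigma^2\le x_+$ give
$$\Delta\Psi\le3\eta\delta\sigma^2/x_+\le\min\{1,\Psi\}.$$
Each $x_a$ changes by a factor $1+O(\eta)$, so $\Delta\Phi\le1$. Hence $\Delta\mathcal V+\lambda\le36K^4$ at every iteration.

**Stopping.** For $t\ge6$,
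$$\Pr(t<T_\varepsilon,\ t\text{ not good})\le d^{-9}\Pr(t-6<T_\varepsilon).$$
Sum the increments of $\mathcal V$ over $t<T_\varepsilon\wedge n$. Since $\mathcal V\ge0$,
$$\lambda\,\mathbb E[T_\varepsilon\wedge n]\le\mathcal V(A_0)+36K^4\big(6+d^{-9}\,\mathbb E[T_\varepsilon\wedge n]\big).$$
Absorb the last term on the left and let $n\to\infty$. Initially $\Psi\le\log\kappa(A_0)$ and $\Phi_\pm\le2+\log\kappa(A_0)$, so $\mathcal V(A_0)\lesssim\log(2\kappa(A_0)/\varepsilon)$. ∎

## B Proof of the Improved Haar Guarantee

Here $N=dA_t/\operatorname{tr}A_t$ and $\widetilde M=QMQ^\top$ with $Q$ Haar. Expectations are conditional on $A_t$. For this appendix, redefine
$$\Phi=\log\frac{\operatorname{tr}N^{-1}}d,\qquad\zeta=1-e^{-\Phi},\qquad B_+=\frac Nd,\qquad B_-=\frac{N^{-1}}{\operatorname{tr}N^{-1}}.$$
This is the potential of Lutz et al. with exponent one. Put $\Omega=R^\top R+RR^\top$ and $\mathcal Q(B)=\mathbb E\operatorname{tr}(\Omega\widetilde B)$.

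We have $\Delta\Phi=\log\operatorname{tr}(C\widetilde B_+C^\top)+\log\operatorname{tr}(C^{-\top}\widetilde B_-C^{-1})$. Expand $C^{-1}$ to second order. The remainder is $O(\alpha^3b^{3/2})=o(\alpha^2)$, and $2u^\top R^2u\le u^\top\Omega u$ for every $u$. Thus
$$\mathbb E\Delta\Phi\le2\alpha\,\mathbb E\operatorname{tr}\big(R(\widetilde B_+-\widetilde B_-)\big)+\alpha^2\big(\mathcal Q(B_+)+2\mathcal Q(B_-)+1\big).\tag{17}$$

**First-order term.** Let $\pi\sim\operatorname{Dir}(\frac12,\dots,\frac12)$ and $f(x)=x/d-x^{-1}/\operatorname{tr}N^{-1}$. With $\pi$ as weights on the eigenvalues, put $V=\operatorname{Var}_\pi(x)$ and $Z=\operatorname{Cov}_\pi(x,f(x))$. The Haar drift identity of Lutz et al. (2026, Lemma 6), with exponent one, states that
$$\mathbb E\operatorname{tr}\big(R(\widetilde B_+-\widetilde B_-)\big)=-d\;\mathbb E\Big[\max_{j<b}y_j\Big]\;\mathbb E\frac{Z}{\sqrt V},$$
where $y$ is uniform on $S^{d-2}$. Writing $y$ as a normalized Gaussian vector shows that $\mathbb E\max_{j<b}y_j\ge c\sqrt{\ell/d}$.

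Since $f$ is increasing,
$$Z=\sum_{a<a'}\pi_a\pi_{a'}(x_a-x_{a'})(f(x_a)-f(x_{a'}))$$
has nonnegative coefficients. Dirichlet moments give $\mathbb E[\pi_a\pi_{a'}]=1/(d(d+2))$ and $\mathbb E[\pi_a\pi_{a'}\pi_e]\le\frac3d\mathbb E[\pi_a\pi_{a'}]$ for $a\ne a'$ and all $e$. With $V\le\sum_e\pi_e(x_e-1)^2$, these yield
$$\mathbb EZ=\frac{\sigma^2+\zeta}{d+2},\qquad\mathbb E[ZV]\le3\sigma^2\,\mathbb EZ.$$
Jensen's inequality under the weight $Z$ gives $\mathbb E[Z/\sqrt V]\ge\mathbb EZ/(\sqrt3\,\sigma)$. The first term of (17) is therefore at most
$$-c\,c_2\,\frac\ell d\,\mathcal D,\qquad\mathcal D=\frac{\sigma^2+\zeta}{\max\{\sigma,1\}}\ge\zeta.$$

**Second-order term.** We show that
$$\min\{\sigma^2,1\}\,\mathcal Q(B_\pm)=O(\mathcal D).\tag{18}$$
The matrix $\Omega$ is block diagonal, with trace $2d$ and norm at most $2b$. Its diagonal entries are at most $b$, and its other entries are $0$ or $1$. Second moments of a Haar conjugate give $\mathbb E|(\widetilde{B^\circ})_{ij}|=O(\|B^\circ\|_F/d)$. So for $\operatorname{tr}B=1$,
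$$\mathcal Q(B)\le2+O(b\|B^\circ\|_F).$$
Since $\|B_+^\circ\|_F=\sigma\delta$, this proves (18) for $B_+$.

*The matrix $B_-$ when $\sigma\le1/b$.* The commuting matrices $B_\pm$ satisfy $\operatorname{tr}(B_+^{1/2}B_-^{1/2})=\sqrt{1-\zeta}$. By Cauchy–Schwarz,
$$\|B_+-B_-\|_*\le\|B_+^{1/2}-B_-^{1/2}\|_F\,\|B_+^{1/2}+B_-^{1/2}\|_F=2\sqrt\zeta.$$
Thus $\|B_-^\circ\|_F\le2\sqrt\zeta+\sigma\delta$. Now (18) follows from $2\sigma^2b\sqrt\zeta\le\sigma^2+\zeta$.

*The matrix $B_-$ when $\sigma>1/b$.* From a fixed orthonormal eigenbasis of $N$, take $v$ with eigenvalue at most $b$ and $v'$ with eigenvalue at most $2$. Let $N'$ be $N$ with these eigenvalues exchanged, and let $\Omega'$ be computed from $QN'Q^\top$. With $u'=Qv'$, Haar invariance gives $\mathcal Q(vv^\top)=\mathbb E[u'^\top\Omega'u']$.

Outside an event of negligible probability, all coordinates of $Qv$ and $Qv'$ have squares at most $b/d$. Entries of $\widetilde N$ and $\widetilde N'$ then differ by at most $2b^2/d$. The selections in a block agree unless it contains distinct $i,j,l$ with
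$$|\widetilde N_{ij}-\widetilde N_{il}|\le4b^2/d.\tag{19}$$
Conditioning on row $i$ of $Q$ shows that this difference is distributed as $\sqrt{2V}\,y_1$, with $V$ and $y$ independent.

Write $\pi_a=g_a^2/\|g\|^2$ for a standard Gaussian vector $g$. Then $P=\|g\|^4V$ is a nonnegative quartic polynomial with mean $d^2\sigma^2$. For such a polynomial, the inequality of Carbery and Wright (2001) states that $\Pr(P\le t\,\mathbb EP)=O(t^{1/4})$. Since $\Pr(\|g\|^2>2d)$ is negligible, $\Pr(V\le d^{-2/5}\sigma^2)=O(d^{-1/10})$. The density of $y_1$ is $O(\sqrt d)$. So (19) has probability $O(d^{-1/10}+b^3d^{-3/10})=O(d^{-1/10})$.

There are $d/b$ blocks, each with at most $b^3$ triples. Outside the exceptional event, each block contributes at most $2b^3/d$ to $u'^\top\Omega'u'$. Hence
$$\mathcal Q(vv^\top)\le\mathcal Q(v'v'^\top)+O(b^5d^{-1/10})\le\mathcal Q(v'v'^\top)+1.$$
There are at least $d/2$ choices of $v'$, and $\operatorname{tr}\Omega=2d$. Averaging gives $\mathcal Q(vv^\top)\le5$. Eigenvalues above $b$ have total weight at most $1/b$ in $B_-$, so they contribute at most $2$. Thus $\mathcal Q(B_-)\le7$, proving (18).

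**Hitting time.** For small $c_2$, (17) and (18) give
$$\mathbb E\Delta\Phi\le-c\,\frac\ell d\,\zeta\le-c\,\frac\ell d\,\frac{\Phi}{1+\Phi}.$$
Before $T_\varepsilon$,
$$d^2(e^\Phi-1)=\sum_{a<a'}\frac{(x_a-x_{a'})^2}{x_ax_{a'}}\ge\frac{\varepsilon^2}2,$$
so $\Phi\ge\varepsilon_*:=\varepsilon^2/(4d^2)$. In this range, the concave function $\Phi+\log(1+\Phi/\varepsilon_*)$ has derivative at least $(1+\Phi)/(2\Phi)$. It therefore decreases in expectation by at least $c\ell/(2d)$ per iteration. It is nonnegative and starts at $O(\log(d\kappa(A_0)/\varepsilon))$. Optional stopping proves Theorem 6. ∎

## C Proof of the Lower Bound

**A family of inputs.** For $Z\in\mathbb R^{(d/2)\times(d/2)}$, put
$$G_Z=\begin{pmatrix}I&Z\\0&I\end{pmatrix},\qquad A_Z=(G_Z^\top G_Z)^{-1}.$$
The extreme singular values of $G_Z$ are $y^{\pm1}$, where $y\ge1$ and $y-1/y=\|Z\|$. Hence
$$(1+\|Z\|)^2\le\kappa(A_Z)\le(1+\|Z\|)^4.\tag{20}$$
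Let $\mathcal Z$ be a maximal $3\varepsilon$-separated subset of the operator-norm ball of radius $\kappa^{1/4}-1$. Every $Z\in\mathcal Z$ has $\kappa(A_Z)\le\kappa$. Comparing volumes, and using the hypotheses on $\kappa$,
$$|\mathcal Z|\ge\Big(\frac{\kappa^{1/4}-1}{3\varepsilon}\Big)^{d^2/4}\ge(\kappa/\varepsilon)^{d^2/32}.$$

**Nearby factors serve one input.** Say that an invertible $P$ *serves* $Z$ if $\kappa(PA_ZP^\top)\le1+\varepsilon$. Then $\Sigma=P^\top P/\operatorname{tr}(P^\top P)$ satisfies $aA_Z^{-1}\preceq\Sigma\preceq(1+\varepsilon)aA_Z^{-1}$ for some $a>0$. In particular, $\lambda_{\min}(\Sigma)\ge1/(2d\kappa)$.

Suppose $P,P'$ serve $Z,Z'\in\mathcal Z$, and the entries of $\Sigma,\Sigma'$ differ by at most $\gamma=\varepsilon/(20d^2\kappa)$. Then $(1-\varepsilon/10)\Sigma\preceq\Sigma'\preceq(1+\varepsilon/10)\Sigma$. Since $G_ZG_{Z'}^{-1}=G_{Z-Z'}$, it follows that $\kappa(A_{Z-Z'})\le(1+\varepsilon)^3$. By (20), $\|Z-Z'\|\le2\varepsilon$, so $Z=Z'$.

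**Counting.** Fix the mixers and an integer $2\le T\le d^2$. Shorter runs are included by setting step sizes to zero. There are at most $d^{dT}$ sequences $(R_t)_{t<T}$.

For each sequence, the entries of $P_T^\top P_T$ are polynomials of degree at most $2T$ in the $T$ step sizes. The signs of the $n=O(d^4\kappa/\varepsilon)$ polynomials
$$(P_T^\top P_T)_{ij}-r\gamma\operatorname{tr}(P_T^\top P_T),\qquad r\in\mathbb Z,\quad|r|\le\lceil1/\gamma\rceil,$$
determine every entry of $\Sigma$ to within $\gamma$. Each sign pattern therefore serves at most one member of $\mathcal Z$.

For $n\ge T\ge2$, any $n$ polynomials of degree at most $D$ in $T$ variables have at most $(50Dn/T)^T$ sign patterns (Matoušek, 2002, Theorem 6.2.1). The number of inputs served within $T$ iterations is thus at most
$$d^{dT}(100n)^T=\exp\Big(O\big(T(d\log d+\log(\kappa/\varepsilon))\big)\Big).$$
For $T=\lfloor c\min\{d\log(\kappa/\varepsilon)/\log d,\ d^2\}\rfloor$ and small $c$, this is at most $|\mathcal Z|/2$. Averaging over the mixers gives a fixed $Z\in\mathcal Z$ that is served within $T$ iterations with probability at most $1/2$. This proves Theorem 7. ∎
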